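\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\boldsymbol{\mathcal{X}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\imp}{\mathrm{imp}}
\newcommand{\Pad}{\mathrm{Pad}}

\title{Total Correlation Determines the Learning Curve\\
for Clustering Bernoulli Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Bernoulli Mixture Model (BMM) is observed together with many non-informative dimensions, only some of its informative dimensions can be put to use. We ask which ones. For $n$ samples in dimension $L$, the answer is the set that maximizes total correlation minus a price of $\log(L/n)/n$ per dimension: the least attainable clustering impurity is the Bayes error of this set. Our upper and lower bounds match, including the constant in the sample size, if $n=O(\log L)$ or if every single dimension is weak. In all other cases they hold up to $K-1$ exceptional dimensions, where $K$ is the unknown number of clusters. The result covers every mixture with bounded total signal and with weights and frequencies away from the boundary, at all sublinear sample sizes and sparsity levels. It needs neither separation nor identifiability. For a fixed mixture, the learning curve is a staircase whose steps are located by the concave envelope of the maximal total correlation.
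\end{abstract}

\section{Introduction}
\label{sec:intro}

In many applications of model-based clustering, most of the recorded variables have nothing to do with the clusters. A genetic dataset, for instance, may contain a very large number of markers, of which few differ in frequency between populations. The useful variables then have to be found without labels. In this paper we determine how far this can be done for Bernoulli mixtures.

A Bernoulli Mixture Model (BMM) $\B=\B(K,\boldsymbol{P},\boldsymbol{w})$ generates a binary vector $\boldsymbol{X}$ in two steps. A label $Z\in[K]$ is drawn with probabilities $w_1,\ldots,w_K$. Given $Z=k$, the coordinates $X_\ell\sim\mathrm{Bern}(p_{k\ell})$ are drawn independently, so that
\begin{equation*}
\PP\{\boldsymbol{X}=x\}=\sum_{k=1}^K w_k\prod_{\ell}p_{k\ell}^{x_\ell}(1-p_{k\ell})^{1-x_\ell}.
\end{equation*}
A dataset $\XX\in\{0,1\}^{n\times L}$ has $n$ independent rows of this kind, with hidden labels $Z_1,\ldots,Z_n$. We use the words dimension and column interchangeably. A column is \emph{non-informative} if $p_{k\ell}$ does not depend on $k$.

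Taken alone, any column is just a sequence of i.i.d.\ coin flips. Informative columns can be recognized only through their dependence on one another. Najafi, Motahari and Rabiee \cite{nmr} measured this dependence by the Maximal Total Correlation (MTC), the largest total correlation \cite{watanabe} among any $d$ columns. They used it, for one chosen value of $d$, to test whether a cluster is pure. They also observed that their sufficient sample size grows like $\log L$ when non-informative columns are added to a fixed model.

This observation suggests a finer question. \emph{Given a mixture and a sample size, which of the informative columns can a clustering algorithm use, and what purity do they yield?} We show that MTC, regarded as a function of $d$, gives the answer. If $\D_{\max}(d)$ denotes its population value, the usable columns are those that attain
\begin{equation}
\label{eq:intro}
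\max_{d}\Big\{\,n\,\D_{\max}(d)-d\log\frac{L}{n}\,\Big\}.
\end{equation}
An algorithm that knows none of $K,\boldsymbol{P},\boldsymbol{w}$ can produce clusters as pure as the Bayes classifier of these columns. An algorithm that knows all parameters of the informative columns, but not their positions, can do no better.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} contains the precise statements, the algorithm and some examples. Section \ref{sec:proof} derives the main theorem from four lemmas, and Section \ref{sec:conc} concludes. The remaining proofs are in Appendix \ref{sec:app}.

\section{Related Works}
\label{sec:related}

The closest work is \cite{nmr}. It gives a sufficient sample size for clustering separable BMMs, proportional to $\log L$ times a large power of the inverse target impurity, and it leaves lower bounds open. We use its objects but none of its results. Our setting is different: we drop separability, bound the total signal, keep frequencies away from $0$ and $1$, and average the impurity over clusters. Identifiability of BMMs is treated in \cite{allman,tahmasebi}, and parameter estimation from fully separated columns in \cite{gordon}. Variable selection for latent class models by penalized likelihood appears in \cite{dean,bontemps}, and the latter proves an oracle inequality for density estimation. Total correlation is used as an objective for discovering latent variables in \cite{corex}. None of these works determines the optimal clustering error.

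More is known for Gaussian mixtures with sparse means. Minimax bounds for clustering, detection and feature selection are given in \cite{azizyan,verzelen}, and phase diagrams at the level of polynomial exponents in \cite{jin}. Pesce et al.\ \cite{pesce} give an exact asymptotic error for a known prior when sample size, dimension and sparsity are all proportional. Barbier and Macris \cite{barbier} reach part of the sublinear sparsity range for rank-one Gaussian models, with known priors and proportional matrix dimensions. They find $0$--$1$ transitions for binary signals and remark that other signals appear to produce more complicated curves, which they do not classify. Our result describes the whole curve for an arbitrary list of column parameters and any bounded number of clusters, and the curve is attained without knowing the parameters.

Related phenomena are known in other problems. All-or-nothing transitions occur in sparse regression \cite{reeves}, and staircases in sparse generalized linear models \cite{luneau}. Scarlett and Cevher \cite{scarlett} characterize supervised support recovery by information inequalities over subsets of the support. Lee et al.\ \cite{lee} show that a planted subgraph is recovered layer by layer along a decomposition by edge density. This is the nearest analogue of our Corollary \ref{cor:stair}, in which total correlation takes the place of the edge count. In multi-view matching, a different multivariate information measure sets the recovery threshold \cite{wanghu}.

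We borrow three classical ideas. The maximizers of a supermodular function minus a linear price are nested, as in the theory of principal partitions \cite{fujishige}. Our analysis of penalized likelihood follows the minimum description length method of \cite{barron,zhang}. Our lower bound uses the Jensen argument from channel resolvability \cite{hayashi}.

\section{Main Result}
\label{sec:main}

Fix $0<\alpha<1/2$ and $B\ge1$. The letters $C,c$ denote positive constants, which depend only on $\alpha$ and $B$ unless stated otherwise. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The \emph{spread} of column $\ell$ is $\delta_\ell:=\max_kp_{k\ell}-\min_kp_{k\ell}$.

\begin{definition}[Core and padding]
The class $\M(\alpha,B)$ consists of all BMMs, of any dimension, such that
\begin{equation*}
w_k\ge\alpha,\qquad \alpha\le p_{k\ell}\le1-\alpha,\qquad \sum_\ell\delta_\ell^2\le B.
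\end{equation*}
Let $\B\in\M(\alpha,B)$ have $\LL$ columns. We write $\Pad_L(\B)$ for the set of models obtained by adding $L-\LL$ non-informative columns, with any frequencies in $[\alpha,1-\alpha]$, and then permuting all columns. We call $\B$ the core of these models.
\end{definition}

\begin{definition}[Impurity]
The impurity of a clustering $\hat{\boldsymbol{Z}}\in\mathbb{N}^n$ is the fraction of rows that do not carry the most frequent label of their cluster:
\begin{equation*}
\imp(\hat{\boldsymbol{Z}}):=\min_{g:\mathbb{N}\to[K]}\frac1n\#\{i:\ g(\hat Z_i)\ne Z_i\}.
\end{equation*}
\end{definition}

A clustering that is $\epsilon$-correct in the sense of \cite{nmr} has impurity at most $\epsilon$. Since singletons are pure, the number of clusters has to be limited. Our algorithm uses a bounded number, while our lower bound allows $o(n)$.

For a set $S$ of columns, let $P_S$ be the law of $X_S=(X_\ell)_{\ell\in S}$, let $P_{k,S}$ be its law given $Z=k$, and let $\bar P_S$ be the product of its marginals. The total correlation and the Bayes error of $S$ are
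\begin{equation*}
\D(S):=\KL(P_S\|\bar P_S)=\sum_{\ell\in S}H(X_\ell)-H(X_S),
\qquad
\Er(S):=1-\EE\max_k\PP\{Z=k\mid X_S\}.
\end{equation*}
Non-informative columns affect neither quantity. The population MTC is $\D_{\max}(d):=\max_{|S|=d}\D(S)$.

\begin{definition}[Usable set]
For a price $\mu>0$, put $\Phi_\mu(S):=\D(S)-\mu|S|$. The usable set $S_\mu$ is the largest maximizer of $\Phi_\mu$.
\end{definition}

Entropy is submodular, so $\Phi_\mu$ is supermodular and its maximizers are closed under union. Hence $S_\mu$ is well defined. It depends only on the core, and it grows as $\mu$ decreases (Lemma \ref{lem:stable}).

All limits below are taken along an arbitrary sequence of triples $(n,L,\B)$ with $\B\in\M(\alpha,B)$ and
\begin{equation}
\label{eq:regime}
n\to\infty,\qquad n=o(L),\qquad \LL=o(L).
\end{equation}
The core may change along the sequence. We set
\begin{equation*}
\Lambda:=\log\frac Ln,\qquad \lambda:=\frac{\Lambda}{n}.
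\end{equation*}

\begin{thm}[Learning Curve of a Bernoulli Mixture]
\label{thm:main}
Fix $0<\epsilon<1$. Assume \eqref{eq:regime} and at least one of the conditions
\begin{equation*}
\mathrm{(A)}\quad n=O(\log L),\qquad\qquad \mathrm{(B)}\quad \max_\ell\delta_\ell\to0 .
\end{equation*}
\begin{itemize}
\item[(i)] Algorithm \ref{alg:main}, which is not given $K,\boldsymbol{P},\boldsymbol{w}$ or $\LL$, outputs a bounded number of clusters. Uniformly over $\Pad_L(\B)$, with probability $1-o(1)$,
\begin{equation*}
\imp(\hat{\boldsymbol{Z}})\le\Er\big(S_{(1+\epsilon)\lambda}\big)+\epsilon .
\end{equation*}
\item[(ii)] For every algorithm that outputs $o(n)$ clusters, even one that knows $\B$, there is a model in $\Pad_L(\B)$ under which, with probability $1-o(1)$,
\begin{equation*}
\imp(\hat{\boldsymbol{Z}})\ge\Er\big(S_{(1-\epsilon)\lambda}\big)-\epsilon .
\end{equation*}
\end{itemize}
If neither (A) nor (B) is assumed, both statements hold with the two Bayes errors replaced by $\max_{|F|<K}\Er(S_{(1+\epsilon)\lambda}\setminus F)$ and $\min_{|F|<K}\Er(S_{(1-\epsilon)\lambda}\cup F)$, respectively.
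\end{thm}

Changing $\lambda$ by a factor $1\pm\epsilon$ amounts to changing $n$ by a factor $1+O(\epsilon)$. When both bounds tend to the same number $e$, as $n\to\infty$ and then $\epsilon\to0$, we say that \emph{the optimal impurity tends to $e$}. For a fixed core, the theorem takes the following form.

\begin{corl}[Staircase]
\label{cor:stair}
Fix a core. Let the least concave majorant of $d\mapsto\D_{\max}(d)$ have positive slopes $\lambda_1>\cdots>\lambda_m$ between the vertices $0=d_0<d_1<\cdots<d_m$. Each $\D_{\max}(d_j)$ is attained by a unique set $S^{(j)}$, and $\emptyset=S^{(0)}\subset\cdots\subset S^{(m)}$. If
\begin{equation*}
\frac{n}{\log L}\to t\in\Big(\frac1{\lambda_j},\frac1{\lambda_{j+1}}\Big),
\qquad\text{where }\ \frac1{\lambda_0}:=0,\quad\frac1{\lambda_{m+1}}:=\infty,
\end{equation*}
then the optimal impurity tends to $\Er(S^{(j)})$.
\end{corl}
\begin{proof}
For $\lambda_{j+1}<\mu<\lambda_j$, the maximizers of $\Phi_\mu$ are exactly the sets attaining $\D_{\max}(d_j)$. They have equal size and are closed under union, so there is only one. Nestedness follows from Lemma \ref{lem:stable}. Finally, (A) holds and $\lambda\to1/t$.
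\end{proof}

In particular, below $n=\log L/\max_{d\ge1}(\D_{\max}(d)/d)$ no algorithm improves on putting all rows into one cluster.

Algorithm \ref{alg:main} may split a component into several clusters. Section \ref{sec:disc} shows that this cannot be avoided in general. It can be avoided when the usable set determines the mixture. We call a BMM \emph{identifiable} if, up to relabeling, no other BMM with at most as many components has the same law.

\begin{thm}[Recovering the Number of Clusters]
\label{thm:K}
Fix $0<\epsilon<1$, assume \eqref{eq:regime}, and write $S_+:=S_{(1+\epsilon)\lambda}$. Suppose that either
\begin{itemize}
\item[(A$'$)] condition (A) holds, the core is fixed, and its restriction to $S_+$ is identifiable; or
\item[(B$'$)] condition (B) holds, and $\min_{k\ne k'}\sum_{\ell\in S_+}(p_{k\ell}-p_{k'\ell})^2$ is bounded away from zero.
\end{itemize}
Then a variant of Algorithm \ref{alg:main}, which is given no further information, finds $K$ with probability $1-o(1)$. Up to a permutation of $[K]$, it mislabels at most a fraction $\Er(S_+)+o(1)$ of the rows.
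\end{thm}

\subsection{Algorithm}

The empirical distribution of $d$ columns is useless once $2^d$ exceeds $n$, whereas the usable set can have nearly $n$ columns. We therefore estimate total correlation by fitting a mixture. Put $\bar d:=\lfloor B/(\alpha\lambda)\rfloor$. Since $\Lambda\to\infty$, we have $\bar d=o(n)$.

\begin{definition}[Fitted Total Correlation]
A candidate is a BMM $\theta\in\M(\alpha/2,2B)$ on a set $S=S(\theta)$ of at most $\bar d$ columns, whose weights are multiples of $1/n$ and whose frequencies are multiples of $n^{-1/2}$. We write $P_\theta$ for its law and $P_{\theta,j}$ for the law of its $j$th component. Its fitted total correlation is
\begin{equation*}
\hat\D(\theta):=\sum_{\ell\in S}H(\hat p_\ell)+\frac1n\sum_{i=1}^n\log P_\theta(X_{i,S}),
\end{equation*}
where $\hat p_\ell$ is the mean of column $\ell$ and $H(p)$ is the binary entropy. The set $S$ may be empty, in which case $\hat\D(\theta)=0$.
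\end{definition}

If $P_\theta$ were replaced by the empirical law of the columns in $S$, this would be the empirical total correlation of \cite{nmr}.

\begin{definition}[Signature]
For a candidate $\theta$ on $S$ and for $\tau>0$, let $E\subseteq S$ consist of the columns whose spread under $\theta$ exceeds $\tau$. The signature of a row $x$ is
\begin{equation*}
W_\theta(x):=\Big(x_E,\ \big(\lfloor\pi_j(x)/\tau\rfloor\big)_j\Big),
\qquad\text{where}\quad
\pi_j(x):=\frac{P_{\theta,j}(x_{S\setminus E})}{\sum_{j'}P_{\theta,j'}(x_{S\setminus E})}.
\end{equation*}
\end{definition}

A signature takes at most $2^{2B/\tau^2}(1+1/\tau)^{2/\alpha}$ values. In Theorem \ref{thm:main}, $\tau$ is a small constant that depends only on $\alpha,B,\epsilon$ and, in case (A), on the implied constant.

\begin{algorithm}[t]
\caption{BMM clustering via Penalized Total Correlation}
\label{alg:main}
\begin{algorithmic}
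\STATE Inputs: dataset $\XX$ and constants $\alpha,B,\epsilon,\tau$.
\STATE Set $\lambda'\leftarrow(1+\epsilon/2)\log(L/n)/n$.
\STATE Find a candidate $\hat\theta$ maximizing $\hat\D(\theta)-\lambda'|S(\theta)|$, and set $\hat S\leftarrow S(\hat\theta)$.
\STATE Output: the partition of the rows according to their signatures $W_{\hat\theta}$.
\end{algorithmic}
\end{algorithm}

\subsection{Discussions}
\label{sec:disc}

Formula \eqref{eq:intro} has a coding interpretation. Encoding $d$ columns $S$ jointly, instead of separately, saves $n\D(S)$ nats. Naming them costs $\log\binom Ld$, which equals $d\log(L/n)+o(n)$ for $d=o(n)$. Moreover, with $I_\ell:=I(X_\ell;Z)$, conditional independence gives
\begin{equation}
\label{eq:identity}
\D(S)=\sum_{\ell\in S}I_\ell-I(X_S;Z).
\end{equation}
The sum is the saving that would be available with known labels. The last term is the cost of not knowing them, and it couples the columns. Three examples show the consequences.

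\paragraph{Weak columns.}
Take two equally likely components with frequencies $(1\pm\delta_\ell)/2$, and assume (B). With $y_\ell=2x_\ell-1$,
\begin{equation*}
\frac{P_S(x)}{\bar P_S(x)}=\prod_{\ell\in S}\sqrt{1-\delta_\ell^2}\ \cosh\Big(\sum_{\ell\in S}y_\ell\operatorname{artanh}\delta_\ell\Big).
\end{equation*}
If $\sum_{S}\delta_\ell^2\to v>0$, the central limit theorem gives, with $N$ standard normal,
\begin{equation*}
\D(S)\to\psi(v):=\EE\log\cosh(v+\sqrt v\,N)-\frac v2,\qquad \Er(S)\to\PP\{N>\sqrt v\}.
\end{equation*}
By symmetry, $S_\mu$ contains either all or none of the columns with a given spread. If all $\LL$ spreads are equal, the optimal impurity therefore drops from $1/2$ to the Bayes error at $n=\LL\log(L/\LL)/\psi(v)$. Suppose instead that there are two groups of equal spreads, with sizes $\LL_1,\LL_2$ in a fixed ratio and with total signals $v_1,v_2$. If $\LL_2/\LL_1$ is large enough, there are two drops, at
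\begin{equation*}
n=\frac{\LL_1\log(L/\LL)}{\psi(v_1)}\qquad\text{and}\qquad n=\frac{\LL_2\log(L/\LL)}{\psi(v_1+v_2)-\psi(v_1)}.
\end{equation*}

\paragraph{Dependence without correlation.}
Let $Z=(a,b)$ consist of two fair bits. Let the core consist of $a$, $b$ and $a\oplus b$, each flipped independently with probability $(1-\delta)/2$. The columns are pairwise independent. The model is not identifiable, because its law depends only on the product of the three spreads. Nevertheless, the optimal impurity drops from $3/4$ to $1-(1+\delta)^2/4$ at
\begin{equation*}
n=\frac{3\log L}{\log2-H\big((1+\delta^3)/2\big)}.
\end{equation*}
Now add to $Z$ a third fair bit that drives a single new column. This column belongs to no $S_\mu$, however large its spread. So the usable set cannot be obtained by ranking the columns by strength.

\paragraph{Why extra clusters are needed.}
In the two-component model above, take just two columns, with fixed spreads $\delta_1>\delta_2>0$. Exchanging them does not change the law of the data. A partition into two clusters attains the Bayes error only if it follows the stronger column on almost all rows, so it cannot do so for both orderings. The partition into four clusters by $(X_1,X_2)$ attains it for both.

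\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Call a set $S$ \emph{$\eta$-optimal at $\mu$} if $\Phi_\mu(S)\ge\max\Phi_\mu-\eta$. Each half of the proof produces a nearly optimal set. The first lemma compares such sets at two different prices.

\begin{lemma}
\label{lem:stable}
Let $0<\mu<\nu$ and $\eta\ge0$, and put $\beta:=\eta\nu/(\nu-\mu)$. Suppose that $S$ is $\eta$-optimal at $\mu$ and $T$ is $\eta$-optimal at $\nu$. Then $|T\setminus S|\le2\eta/(\nu-\mu)$, and there is $F\subseteq T\setminus S$ with $|F|<K$ and $\sum_{\ell\in T\setminus(S\cup F)}\delta_\ell^2\le C\beta^{1/4}$. Moreover,
\begin{gather*}
\Er(S)\le\Er(T\setminus F)+C\beta^{1/8},\qquad \Er(S\cup F)\le\Er(T)+C\beta^{1/8},\\
\Er(S)\le\Er(T)+C\beta^{1/8}+C\max_\ell\delta_\ell .
\end{gather*}
\end{lemma}

Next, the algorithm selects a nearly optimal set and learns its law. It also chooses from so few candidates that the same rows can be used for fitting and for clustering.

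\begin{lemma}
\label{lem:fit}
There is $\xi_n\to0$, depending only on $n,L,\alpha,B,\epsilon$, with the following property. For every model in $\Pad_L(\B)$ there is a non-random family $\Theta_0$ of $e^{o(n)}$ candidates such that, with probability $1-o(1)$:
\begin{itemize}
\item[(i)] $\hat S$ is $\xi_n$-optimal at $\lambda'$, and $\TV(P_{\hat\theta},P_{\hat S})\le\xi_n$;
\item[(ii)] every candidate $\theta$ on $\hat S$ with $\TV(P_\theta,P_{\hat S})\le1/2$ belongs to $\Theta_0$.
\end{itemize}
All $o(\cdot)$ terms are uniform over the models.
\end{lemma}

Without identifiability, the components of $\hat\theta$ may be quite different from the true ones. The third lemma says that its signature is informative all the same. It can miss the information in some columns, but only in columns that contribute little total correlation.

\begin{lemma}
\label{lem:sign}
For every $\eta>0$ there are $\tau,\xi>0$, depending only on $\alpha,B,\eta$, such that the following holds. If $\theta$ is a candidate on $S$ and $\TV(P_\theta,P_S)\le\xi$, then there are a set $S'\subseteq S$ and a map $g$ with
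\begin{equation*}
\D(S')\ge\D(S)-\eta,\qquad \PP\{g(W_\theta(\boldsymbol{X}))\ne Z\}\le\Er(S')+\eta .
\end{equation*}
\end{lemma}

For the lower bound we draw the padding at random. Call a column \emph{heavy} if $\delta_\ell^2\ge1/n$ and \emph{light} otherwise. There are at most $Bn$ heavy columns. Give each heavy core column its own block of $M:=\lfloor L/(2Bn)\rfloor$ positions, and each light core column its own block of $M':=\lfloor L/(2\LL)\rfloor$ positions. This uses at most $L$ positions, and $M,M'\to\infty$. Place core column $\ell$ at an independent uniform position $J_\ell$ in its block. Fill the rest of the block with non-informative \emph{decoys} of frequency $\bar p_\ell:=\EE X_\ell$. Positions outside the blocks hold fair coins and play no role.

\begin{lemma}
\label{lem:hide}
Fix an integer $r\ge1$, and let $T$ maximize $\Phi_\lambda(T)+I(X_T;Z)/r$ over sets of core columns. Let $G$ be a set of rows with $\big||G|-n/r\big|\le1$. Let $\PP$ be the law of $(\XX,J_T,Z_G)$ under the random padding. Let $\QQ$ be its law when each core column outside $T$ is replaced by a decoy. Then $\KL(\PP\|\QQ)=o(n)$.
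\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eta>0$ be a small constant.

\emph{Part (i).} Take $\tau$ and $\xi$ from Lemma \ref{lem:sign}. For each $\theta\in\Theta_0$ that satisfies its hypothesis, the lemma supplies a non-random rule $g\circ W_\theta$. By Hoeffding's inequality and a union bound over these $e^{o(n)}$ rules, with probability $1-o(1)$ each of them has empirical error at most $\eta$ above its error probability. By Lemma \ref{lem:fit}, with probability $1-o(1)$ this applies to $\hat\theta$. Hence
\begin{equation*}
\imp(\hat{\boldsymbol{Z}})\le\Er(S')+2\eta
\end{equation*}
for some $S'\subseteq\hat S$ with $\D(S')\ge\D(\hat S)-\eta$. This set is $2\eta$-optimal at $\lambda'$.

Apply Lemma \ref{lem:stable} to $S'$ and $T=S_{(1+\epsilon)\lambda}$, with $\mu=\lambda'$ and $\nu=(1+\epsilon)\lambda$. Here $\beta\le8\eta/\epsilon$. Under (A), $\lambda$ is bounded away from zero, so for small $\eta$ we have $|T\setminus S'|<1$ and thus $\Er(S')\le\Er(T)$. Under (B), the last inequality of the lemma gives $\Er(S')\le\Er(T)+\epsilon/2$ for small $\eta$ and large $n$. In general, the first inequality gives $\Er(S')\le\Er(T\setminus F)+\epsilon/2$. Taking also $\eta\le\epsilon/4$ proves (i) in each case.

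\emph{Part (ii).} Choose an integer $r\ge\eta^{-1}\log(1/\alpha)$, and let $T$ be as in Lemma \ref{lem:hide}. Since $0\le I(X_S;Z)\le\log(1/\alpha)$ for all $S$, the set $T$ is $\eta$-optimal at $\lambda$. Split the rows into $r$ groups whose sizes differ by at most one. Condition on the internal randomness of the algorithm, and suppose that it outputs at most $\kappa=o(n)$ clusters. For a group $G$, consider the event
\begin{equation*}
\mathcal{A}_G:=\Big\{\min_g\#\{i\in G:\ g(\hat Z_i)\ne Z_i\}\le(\Er(T)-\eta)|G|\Big\}.
\end{equation*}
Under $\QQ$, given $(\XX,J_T)$, the clustering is fixed and the labels $Z_i$, $i\in G$, are independent with laws $\PP\{Z=\cdot\mid X_T=X_{i,T}\}$. For each of the at most $K^\kappa$ maps $g$, the conditional mean of the number of errors is at least
\begin{equation*}
\sum_{i\in G}\big(1-\max_k\PP\{Z=k\mid X_T=X_{i,T}\}\big).
\end{equation*}
The terms of this sum are i.i.d., lie in $[0,1]$ and have mean $\Er(T)$. Two applications of Hoeffding's inequality give $\QQ(\mathcal{A}_G)\le(K^\kappa+1)e^{-\eta^2|G|/2}=e^{-\Omega(n)}$. By data processing and Lemma \ref{lem:hide},
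\begin{equation*}
\PP(\mathcal{A}_G)\le\frac{\KL(\PP\|\QQ)+\log2}{\log(1/\QQ(\mathcal{A}_G))}=o(1).
\end{equation*}
If none of the $r$ events occurs, then $\imp(\hat{\boldsymbol{Z}})\ge\Er(T)-\eta$. This has probability $1-o(1)$ on average over the padding, and hence for at least one padding.

Finally, apply Lemma \ref{lem:stable} to $S=S_{(1-\epsilon)\lambda}$ and $T$, with $\mu=(1-\epsilon)\lambda$ and $\nu=\lambda$. As in part (i), for small $\eta$ we get $\Er(T)\ge\Er(S)-\epsilon/2$ under (A) or (B). In general, the second inequality gives $\Er(T)\ge\Er(S\cup F)-\epsilon/2$.
\end{proof}

\section{Conclusions}
\label{sec:conc}

Maximal total correlation was introduced as a test statistic. We have shown that it also determines what can be learned from a Bernoulli mixture hidden among non-informative columns. The usable columns maximize total correlation minus a price of $\log(L/n)/n$ per column, and the optimal impurity is their Bayes error. Not knowing the parameters or the number of clusters costs nothing to first order.

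Three questions remain. When strong columns are present and $n$ is much larger than $\log L$, each of our bounds leaves up to $K-1$ columns undecided. Our assumptions exclude unbounded total signal and frequencies near $0$ or $1$, and we do not claim that the formula survives there. Finally, Algorithm \ref{alg:main} is an exhaustive search. It runs in time polynomial in $L$ under (A), but we do not know how much of the curve can be attained efficiently under (B).

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Auxiliary Lemmas and Proofs}
\label{sec:app}

We write $p_{k,S}=(p_{k\ell})_{\ell\in S}$ and $\bar p_S=(\bar p_\ell)_{\ell\in S}$. We often use that, for $q\in[\alpha,1-\alpha]$,
\begin{equation}
\label{eq:chi}
\KL(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le\chi^2(\mathrm{Bern}(p)\|\mathrm{Bern}(q))=\frac{(p-q)^2}{q(1-q)}\le\frac2\alpha(p-q)^2 .
\end{equation}
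For candidates the same holds with $\alpha/2$ in place of $\alpha$. By Pinsker's inequality, two product laws with such frequency vectors $p$ and $q$ are within total variation $C\|p-q\|$.

\begin{lemma}
\label{lem:basic}
Let $S$ and $U$ be disjoint sets of columns of a model in $\M(\alpha,B)$.
\begin{itemize}
\item[(i)] The increment $\D(S\cup U)-\D(S)$ equals $\KL(P_{S\cup U}\|P_S\otimes\bar P_U)$ and is nondecreasing in $S$. It satisfies
\begin{equation*}
\D(U)\le\D(S\cup U)-\D(S)\le\sum_{\ell\in U}I_\ell\le\frac1\alpha\sum_{\ell\in U}\delta_\ell^2\le\frac B\alpha .
\end{equation*}
\item[(ii)] $0\le\Er(S)-\Er(S\cup U)\le C\big(\sum_{\ell\in U}\delta_\ell^2\big)^{1/2}$.
\item[(iii)] Let $V$ be $X_S$ or $(X_S,Z)$, and let $f:=\log\big(P(X_U\mid V)/\bar P_U(X_U)\big)$. Then $\EE e^{tf}\le\exp(t\,\EE f+Ct^2)$ for $|t|\le1/2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Both the increment and the divergence equal $\sum_UH(X_\ell)-H(X_U\mid X_S)$. The conditional entropy decreases in $S$, and it is at least $H(X_U\mid Z)=\sum_UH(X_\ell\mid Z)$. By \eqref{eq:chi}, $I_\ell\le\frac2\alpha\mathrm{var}(p_{Z\ell})\le\delta_\ell^2/\alpha$.

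(ii) Replace $X_U$ by an independent sample from $\bar P_U$. The Bayes error becomes $\Er(S)$. The divergence of the old law of $(Z,X_S,X_U)$ from the new one is $\sum_UI_\ell$. The Bayes error is $1$-Lipschitz in total variation, so Pinsker's inequality gives the claim.

(iii) We have $\EE e^{-f}=1$. The law $P(\cdot\mid V)$ is a mixture of the laws $P_{k,U}$. By convexity and \eqref{eq:chi}, $\EE e^f\le\max_k(1+\chi^2(P_{k,U}\|\bar P_U))\le e^{2B/\alpha}$. Thus $\EE e^{|f|}\le C$. Now use $e^{tf}\le1+tf+t^2f^2e^{|f|/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stable}]
Put $U:=T\setminus S$. The two optimality assumptions and Lemma \ref{lem:basic}(i) give
\begin{equation*}
\nu|U|-\eta\le\D(T)-\D(T\cap S)\le\D(S\cup U)-\D(S)\le\mu|U|+\eta .
\end{equation*}
Hence $|U|\le2\eta/(\nu-\mu)$ and $\D(U)\le\mu|U|+\eta\le2\beta$.

If $|U|<K$, take $F=U$. Otherwise consider the matrix $\Sigma:=\sum_kw_k(p_{k,U}-\bar p_U)(p_{k,U}-\bar p_U)^T$. It is positive semidefinite, has rank at most $K-1$, and satisfies $\Sigma_{\ell\ell}\ge\alpha\delta_\ell^2/4$. Let $\Sigma_0$ be its off-diagonal part. This is the difference between the covariance matrices of $P_U$ and $\bar P_U$.

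For a unit vector $a$, put $Y=\langle a,X_U-\bar p_U\rangle$. Given $Z$, its mean is at most $\sqrt B$ in absolute value. By Hoeffding's inequality its fourth moment is therefore at most $C$, under both $P_U$ and $\bar P_U$. The Cauchy--Schwarz and Pinsker inequalities give
\begin{equation*}
|a^T\Sigma_0a|\le\sum_xY(x)^2\,|P_U(x)-\bar P_U(x)|\le C\,\TV(P_U,\bar P_U)^{1/2}\le C\beta^{1/4}=:\omega .
\end{equation*}
Let $F$ index the $K-1$ largest diagonal entries of $\Sigma$. The principal submatrix on the $K$ largest diagonal entries is singular, so it has a unit null vector $a$. Then $\sum_\ell a_\ell^2\Sigma_{\ell\ell}=-a^T\Sigma_0a\le\omega$, so the $K$th largest diagonal entry is at most $\omega$. The restriction of $\Sigma$ to $U':=U\setminus F$ therefore has operator norm at most $2\omega$ and trace at most $2K\omega$. This proves $\sum_{U'}\delta_\ell^2\le C\beta^{1/4}$.

The three inequalities now follow from Lemma \ref{lem:basic}(ii) and, respectively, the inclusions $S\cup U'\supseteq T\setminus F$, \ $(S\cup F)\cup U'\supseteq T$ and $S\cup U\supseteq T$.
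\end{proof}

For a set $S$ of columns of the padded model, let $S_1$ be its heavy part and $S_0$ its light part. Non-informative columns are light. Put $Q_S:=P_{S_1}\otimes\bar P_{S_0}$. By Lemma \ref{lem:basic}(i),
\begin{equation}
\label{eq:PQ}
\KL(P_S\|Q_S)\le\frac{\bar d}{\alpha n}=o(1)\qquad\text{whenever }|S|\le\bar d .
\end{equation}
For a candidate $\theta$ on $S$, put $\Delta(\theta):=-2\log\sum_x\sqrt{P_\theta(x)Q_S(x)}$. The standard bounds $1-\TV\le\sum\sqrt{PQ}\le\sqrt{1-\TV^2}$ give
\begin{equation}
\label{eq:hell}
\TV(P_\theta,Q_S)^2\le\Delta(\theta)\le-2\log\big(1-\TV(P_\theta,Q_S)\big).
\end{equation}

\begin{lemma}
\label{lem:count}
There are $e^{o(n)}$ sets of at most $\bar d$ heavy columns. For every fixed $b>0$,
\begin{equation*}
\sum_\theta\exp\big(-\Lambda|S(\theta)_0|-bn\Delta(\theta)\big)\le e^{o(n)},
\end{equation*}
where the sum runs over all candidates.
\end{lemma}
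\begin{proof}
The number of heavy sets is at most $(eBn/\bar d)^{\bar d}$, read as $1$ if $\bar d=0$. This is $e^{o(n)}$ because $\bar d=o(n)$. Likewise,
\begin{equation*}
\sum_{d\le\bar d}\binom Lde^{-\Lambda d}\le\sum_{d\le\bar d}\frac{n^d}{d!}\le(en/\bar d)^{\bar d}=e^{o(n)} .
\end{equation*}
So it suffices to show that $\sum_{\theta:S(\theta)=S}e^{-bn\Delta(\theta)}\le e^{o(n)}$, uniformly in $S$. There are at most $n^C$ weight vectors, which settles $S=\emptyset$. Let $d=|S|\ge1$.

Let $q_j$ be the frequency vectors of $\theta$, and put $\varrho(\theta):=\max_j\|q_j-\bar p_S\|$. The $q_j$ are within $\sqrt{2B}$ of each other. The law $Q_S$ is a mixture of $K$ product laws whose frequency vectors are within $\sqrt B$ of $\bar p_S$. Two product laws $P,Q$ with frequency vectors $p,q$ satisfy $\sum\sqrt{PQ}\le e^{-\|p-q\|^2/2}$. Subadditivity of the square root now gives
\begin{equation*}
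\Delta(\theta)\ge\big(\varrho(\theta)-3\sqrt B\big)_+^2-C\ge\varrho(\theta)-C .
\end{equation*}
By comparing volumes, a ball of radius $R\ge1$ in $\mathbb{R}^d$ contains at most $(CR\sqrt{n/d})^d$ points of $n^{-1/2}\mathbb{Z}^d$. Hence at most $n^C(CR\sqrt{n/d})^{2d/\alpha}\le e^{o(n)R}$ candidates on $S$ have $\varrho(\theta)\le R$. The sum is thus at most $\sum_{R=1}^\infty e^{o(n)R-bn(R-C)_+}=e^{o(n)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Put $\gamma:=\epsilon/8$, so that $\lambda'=(1+4\gamma)\lambda$. For a candidate $\theta$ on $S$,
\begin{equation}
\label{eq:score}
\hat\D(\theta)=\frac1n\sum_i\log\frac{P_\theta}{\bar P_S}(X_{i,S})-\sum_{\ell\in S}\KL\big(\mathrm{Bern}(\hat p_\ell)\|\mathrm{Bern}(\bar p_\ell)\big).
\end{equation}
Hence $\hat\D(\theta)\le G_1(S_1)+G_2(\theta)$, where
\begin{equation*}
G_1(U):=\frac1n\sum_i\log\frac{P_U}{\bar P_U}(X_{i,U}),\qquad G_2(\theta):=\frac1n\sum_i\log\frac{P_\theta}{Q_S}(X_{i,S}).
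\end{equation*}

\emph{An upper bound for all candidates.} By Lemma \ref{lem:basic}(iii) and Chernoff's bound, $\PP\{|G_1(U)-\D(U)|>u\}\le2e^{-cu^2n}$ for every $U$ and $0<u\le1$. By Lemma \ref{lem:count}, with probability $1-o(1)$ we have $G_1(S_1)\le\D(S_1)+o(1)$ for all candidates at once.

To bound $G_2$, put $a:=1/(1+\gamma)\in(1/2,1)$. Let $\QQ$ be the law of the labels and the data when the columns in $S_0$ are made non-informative, with unchanged marginals. Under $\QQ$ the rows $X_{i,S}$ are i.i.d.\ with law $Q_S$. By H\"older's inequality,
\begin{equation*}
\EE_\QQ\, e^{anG_2(\theta)}=\Big(\sum\big(\sqrt{P_\theta Q_S}\big)^{2(1-a)}P_\theta^{2a-1}\Big)^n\le e^{-n(1-a)\Delta(\theta)} .
\end{equation*}
The density of the true law with respect to $\QQ$ is $R=\prod_i\prod_{\ell\in S_0}P(X_{i\ell}\mid Z_i)/P(X_{i\ell})$. Under $\QQ$, given the labels, its factors are independent, have mean $1$, and lie within $\delta_\ell/\alpha$ of $1$. With $t:=1/(1-a)$, Taylor's theorem gives
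\begin{equation*}
\EE_\QQ R^t\le\exp\Big(C_t\,n\sum_{\ell\in S_0}\delta_\ell^2\Big)\le e^{C_t\bar d}=e^{o(n)},
\end{equation*}
where $C_t$ also depends on $t$. A second use of H\"older's inequality yields
\begin{equation*}
\EE\, e^{a^2nG_2(\theta)}\le\big(\EE_\QQ\, e^{anG_2(\theta)}\big)^a\big(\EE_\QQ R^t\big)^{1/t}\le e^{-na(1-a)\Delta(\theta)+o(n)} .
\end{equation*}
Take $b:=a(1-a)/2$ in Lemma \ref{lem:count}. It follows that $\sum_\theta\exp(a^2nG_2(\theta)-\Lambda|S_0|+bn\Delta(\theta))$ has mean at most $e^{o(n)}$. By Markov's inequality, with probability $1-o(1)$ every term is at most $e^{o(n)}$. That is,
\begin{equation*}
G_2(\theta)\le(1+\gamma)^2\lambda|S_0|-\frac\gamma2\Delta(\theta)+o(1).
\end{equation*}
Since $(1+\gamma)^2\le1+3\gamma$, all candidates satisfy
\begin{equation}
\label{eq:upper}
\hat\D(\theta)-\lambda'|S|\le\Phi_{\lambda'}(S_1)-\gamma\lambda|S_0|-\frac\gamma2\Delta(\theta)+o(1).
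\end{equation}

\emph{A lower bound for one candidate.} For any $S$ with $|S|\le\bar d$, round the true weights and the true frequencies on $S$ to the grid. Each weight moves by at most $1/n$, and each spread grows by at most $n^{-1/2}$. For large $n$ the result is a candidate $\theta_S$ with $K$ components. By data processing and \eqref{eq:chi},
\begin{equation}
\label{eq:round}
\KL(P_S\|P_{\theta_S})\le C(1+\bar d)/n=o(1).
\end{equation}
Take $S=S_{\lambda'}$. Since $\Phi_{\lambda'}(S)\ge0$ and $\D(S)\le B/\alpha$, we have $|S|\le\bar d$. In \eqref{eq:score} for $\theta_S$, the subtracted sum is nonnegative and, by \eqref{eq:chi}, has mean at most $|S|/n=o(1)$. The first sum equals $G_1(S)-\frac1n\sum_i\log(P_S/P_{\theta_S})(X_{i,S})$. For any two laws, $\EE_P(\log(P/Q))_+\le\KL(P\|Q)+\TV(P,Q)$. So \eqref{eq:round} and Markov's inequality show that, with probability $1-o(1)$,
\begin{equation}
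\label{eq:lower}
\hat\D(\theta_S)-\lambda'|S|\ge\max\Phi_{\lambda'}-o(1).
\end{equation}

\emph{Conclusion.} Comparing \eqref{eq:upper} for $\hat\theta$ with \eqref{eq:lower}, we obtain
\begin{equation*}
\Phi_{\lambda'}(\hat S_1)\ge\max\Phi_{\lambda'}-\zeta_n,\qquad \lambda|\hat S_0|\le\zeta_n,\qquad\Delta(\hat\theta)\le\zeta_n
\end{equation*}
for a non-random $\zeta_n\to0$. All estimates above depend only on $n,L,\alpha,B,\epsilon$, and hence so does $\zeta_n$. Claim (i) follows from $\Phi_{\lambda'}(\hat S)\ge\Phi_{\lambda'}(\hat S_1)-\lambda'|\hat S_0|$ together with \eqref{eq:PQ} and \eqref{eq:hell}.

Let $\Theta_0$ consist of the candidates with $\lambda|S_0|\le\zeta_n$ and $\Delta\le2\log3$. Claim (ii) follows from \eqref{eq:PQ} and \eqref{eq:hell}. Lemma \ref{lem:count} gives $|\Theta_0|\le e^{2bn\log3+o(n)}$ for every $b>0$, so $|\Theta_0|\le e^{o(n)}$.
\end{proof}

The next lemma provides bounded test functions that single out one of several components with weak columns. Its constants do not depend on the dimension. We write $\EE_p$ for expectation under the product law with frequency vector $p$.

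\begin{lemma}
\label{lem:test}
Let $u>0$, and let $q_0,\ldots,q_m\in[0,1]^A$ with $m\le2/\alpha$ and $\|q_j-q_0\|\ge u$ for $j\ge1$. There are functions $\varphi:\mathbb{R}^A\to[0,1]$ and $h:\{0,1\}^A\to\mathbb{R}$ such that $\varphi(q_0)=1$, $\varphi(q_j)=0$ for $j\ge1$, and
\begin{equation*}
|h|\le C_u,\qquad|\EE_ph-\varphi(p)|\le C_u\|p-q_0\|_\infty^2\quad\text{for all }p\in[0,1]^A .
\end{equation*}
Here $C_u$ depends only on $u$ and $\alpha$.

Consequently, the following holds when $\sigma$ is small enough in terms of $u$ and $\alpha$. Suppose that two models in $\M(\alpha/2,2B)$ on the columns $A$ have all spreads at most $\sigma$, and that their laws are within total variation $\sigma$. Then each frequency vector of the first is within distance $u$ of some frequency vector of the second.
\end{lemma}
\begin{proof}
Put $a_j:=\pi(q_j-q_0)/\|q_j-q_0\|^2$ and
\begin{equation*}
\varphi(p):=\prod_{j=1}^m\frac{1+\cos\langle a_j,p-q_0\rangle}2 .
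\end{equation*}
This function has the required values. It is a convex combination of exponentials $e^{\mathrm{i}\langle a,p-q_0\rangle}$ with $\|a\|\le m\pi/u$. Let $h$ be the real part of the same convex combination of the functions
\begin{equation*}
f_a(x):=\prod_{\ell\in A}\big(1+\mathrm{i}a_\ell(x_\ell-q_{0\ell})\big),
\end{equation*}
which satisfy $|f_a|\le e^{\|a\|^2/2}$. With $y_\ell:=a_\ell(p_\ell-q_{0\ell})$ we have $\EE_pf_a=\prod_\ell(1+\mathrm{i}y_\ell)$. Replace these factors one at a time by $e^{\mathrm{i}y_\ell}$, and use $|1+\mathrm{i}y-e^{\mathrm{i}y}|\le y^2/2$. This gives
\begin{equation*}
\big|\EE_pf_a-e^{\mathrm{i}\langle a,p-q_0\rangle}\big|\le e^{\|a\|^2/2}\|a\|^2\|p-q_0\|_\infty^2,
\end{equation*}
which proves the first assertion.

For the second, the two mean vectors differ by at most $\sigma$ in each coordinate. So all frequency vectors of both models are within $3\sigma$ of each other in $\|\cdot\|_\infty$. Suppose that a vector $q_0$ of the first model is at distance at least $u$ from all vectors $q_1,\ldots,q_m$ of the second. The mean of $h$ is then at least $\alpha/2-9C_u\sigma^2$ under the first model and at most $9C_u\sigma^2$ under the second. But the two means differ by at most $2C_u\sigma$, which is a contradiction for small $\sigma$.
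\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sign}]
Write $\tau=\sigma^3$. We choose $\sigma<1$ small first, and then $\xi\le\sigma$ small in terms of $\sigma$. With $E$ as in the definition of the signature, put
\begin{equation*}
F:=\{\ell\in S\setminus E:\ \delta_\ell>\sigma\},\qquad A:=S\setminus(E\cup F),\qquad S':=E\cup A .
\end{equation*}
Thus $F$ holds the columns that are strong in the true model but weak in $\theta$, and $|F|\le B/\sigma^2$.

\emph{Removing $F$ costs little total correlation.} We have
\begin{equation*}
\D(S)-\D(S')=\sum_{\ell\in F}H(X_\ell)-H(X_F\mid X_{S'}).
\end{equation*}
Evaluated under $P_\theta$, the right side is at most $2|F|\tau^2/\alpha\le C\sigma^4$, by Lemma \ref{lem:basic}(i). For fixed $\sigma$, it is also uniformly continuous in total variation, whatever the size of $S'$. Indeed, if $Y$ takes $N$ values, then $H(Y\mid V)=\min_q\EE[-\log q(Y\mid V)]$. Restricting to $q\ge\zeta/N$ raises the minimum by at most $-\log(1-\zeta)$ and bounds the integrand by $\log(N/\zeta)$. Hence $\D(S)-\D(S')\le\eta$ for suitable $\sigma$ and $\xi$.

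\emph{The signature is almost as good as $X_{S'}$.} Apply Lemma \ref{lem:test} on $A$. For each $k$ there is an index $j(k)$ such that $P_{k,A}$ and the $A$-marginal of $P_{\theta,j(k)}$ are within total variation $\eta/4$, provided $\sigma$ is small. So the law of $(Z,X_{S'})$ is within $\eta/4$ of
\begin{equation*}
\tilde P(k,x_{S'}):=w_kP_{k,E}(x_E)P_{\theta,j(k)}(x_A)=s_k(x_{S'})\,m(x_{S'}),
\end{equation*}
where
\begin{equation*}
s_k(x_{S'}):=\PP\{Z=k\mid X_E=x_E\}\,\frac{P_{\theta,j(k)}(x_A)}{\sum_jP_{\theta,j}(x_A)},
\qquad m(x_{S'}):=P_E(x_E)\sum_jP_{\theta,j}(x_A).
\end{equation*}
The total mass of $m$ is at most $2/\alpha$.

Consider the randomized rule that outputs $k$ with probability proportional to $\exp(s_k/\sqrt\sigma)$. The expected score of its output is at least $\max_ks_k-\sqrt\sigma\log K$. Under $\tilde P$ its error therefore exceeds the Bayes error by at most $C\sqrt\sigma$. Under the true law, its error is at most $\Er(S')+\eta/2+C\sqrt\sigma$.

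Now replace $s_k$ by
\begin{equation*}
s_k'(x):=\PP\{Z=k\mid X_E=x_E\}\ \tau\lfloor\pi_{j(k)}(x)/\tau\rfloor,
\end{equation*}
which is a function of $W_\theta(x)$. The columns in $F$ change each likelihood ratio between components of $\theta$ by a factor of at most $(1+2\tau/\alpha)^{|F|}\le e^{C\sigma}$. So $|s_k'-s_k|\le C\sigma$ for every $x$, and each output probability changes by at most $C\sqrt\sigma$. The new rule depends on the row only through its signature, and its error is at most $\Er(S')+\eta$ for small $\sigma$. Some deterministic function $g$ of the signature does at least as well.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hide}]
Let $\mathcal{U}$ and $\mathcal{U}'$ be the heavy and the light core columns outside $T$. Split the observation into three parts. The part $Y_0$ consists of $J_T$, $Z_G$ and the blocks of $T$. The parts $Y_1$ and $Y_2$ consist of the blocks of $\mathcal{U}$ and of $\mathcal{U}'$. The law of $Y_0$ is the same under $\PP$ and $\QQ$, and the three parts are independent under $\QQ$. By the chain rule,
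\begin{equation}
\label{eq:chain}
\KL(\PP\|\QQ)=\KL(\PP_{Y_0Y_1}\|\QQ_{Y_0Y_1})+\EE\,\KL(\PP_{Y_2\mid Y_0Y_1}\|\QQ_{Y_2}).
\end{equation}

\emph{Light columns.} Given all $n$ labels, the light blocks are independent of each other and of $(Y_0,Y_1)$. The conditional likelihood ratio of block $\ell$ is an average of $M'$ terms. Under $\QQ$ they are independent and have mean $1$. By \eqref{eq:chi} and $n\delta_\ell^2<1$, their variance is at most $(1+2\delta_\ell^2/\alpha)^n-1\le Cn\delta_\ell^2$. By convexity of $\KL$ and the bound $\KL\le\chi^2$, the last term of \eqref{eq:chain} is at most $CnB/M'=o(n)$.

\emph{Heavy columns.} Put $V_i:=(X_{i,T},Z_i)$ for $i\in G$, and $V_i:=X_{i,T}$ otherwise. For $U\subseteq\mathcal{U}$, define the following function of the core columns and the labels:
\begin{equation*}
R_U:=\prod_{i=1}^n\frac{P(X_{i,U}\mid V_i)}{\bar P_U(X_{i,U})}.
\end{equation*}
The likelihood ratio of $(Y_0,Y_1)$ is $M^{-|\mathcal{U}|}\sum_{j}R(j)$. Here $j\in[M]^{\mathcal{U}}$ selects one position in each block, and $R(j)$ is the expression $R_{\mathcal{U}}$ evaluated on the selected columns.

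Under $\PP$, condition on the labels, the core columns and their positions $J$, and average over the decoys. Suppose that $j$ agrees with $J$ exactly on $U$. The other selected columns are decoys, and averaging over them marginalizes the corresponding coordinates. So the conditional mean of $R(j)$ is $R_U$. There are at most $M^{|\mathcal{U}|-|U|}$ such $j$. Fix $0<t\le1/2$. Using Jensen's inequality twice, and $(\sum x)^t\le\sum x^t$ in between, we get
\begin{equation}
\label{eq:resolve}
\KL(\PP_{Y_0Y_1}\|\QQ_{Y_0Y_1})\le\EE\log\sum_{U\subseteq\mathcal{U}}M^{-|U|}R_U\le\frac1t\log\sum_{U\subseteq\mathcal{U}}M^{-t|U|}\,\EE R_U^t .
\end{equation}

Put $\Psi(S):=\D(S)+I(X_S;Z)/r$. By \eqref{eq:identity}, $\Psi(S)=(1-1/r)\D(S)+r^{-1}\sum_SI_\ell$. Therefore
\begin{equation*}
\EE\log R_U=(n-|G|)\big(\D(T\cup U)-\D(T)\big)+|G|\sum_{\ell\in U}I_\ell\le n\big(\Psi(T\cup U)-\Psi(T)\big)+C .
\end{equation*}
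By the choice of $T$, this is at most $\Lambda|U|+C$. By Lemma \ref{lem:basic}(i), also $\EE\log R_U\le nB/\alpha$. Average these two bounds with weights $1-t$ and $t$, and apply Lemma \ref{lem:basic}(iii) to each row. We obtain
\begin{equation*}
\EE R_U^t\le\exp\big(t(1-t)\Lambda|U|+Ct^2n+C\big).
\end{equation*}
For large $n$ we have $M\ge e^\Lambda/(4B)$. Since $|\mathcal{U}|\le Bn$, the right side of \eqref{eq:resolve} is at most
\begin{equation*}
Ctn+\frac Ct+\frac{Bn}t\log\Big(1+(4B)^te^{-t^2\Lambda}\Big)=Ctn+o(n),
\end{equation*}
because $\Lambda\to\infty$. As $t$ is arbitrary, the first term of \eqref{eq:chain} is also $o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
By \eqref{eq:round}, we may enlarge $\xi_n\to0$ in Lemma \ref{lem:fit} so that $\TV(P_{\theta_S},P_S)\le\xi_n$ whenever $|S|\le\bar d$. The variant computes $\hat\theta$ and $\hat S$ as before. Among the candidates on $\hat S$ within total variation $2\xi_n$ of $P_{\hat\theta}$, it picks one, $\theta'$, with the fewest components. It labels each row by its most probable component under $\theta'$.

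Work on the event of Lemma \ref{lem:fit}. The candidate $\theta_{\hat S}$ is eligible, so $\theta'$ has at most $K$ components. Also $\TV(P_{\theta'},P_{\hat S})\le3\xi_n$, and hence $\theta'\in\Theta_0$. By Lemma \ref{lem:stable}, we have $S_+\subseteq\hat S$ under (A), and $\sum_{S_+\setminus\hat S}\delta_\ell^2\to0$ under (B). In both cases $\Er(\hat S)\le\Er(S_+)+o(1)$.

We claim that $\theta'$ has $K$ components and that, after relabeling, its joint law of label and row is within total variation $o(1)$ of the law of $(Z,X_{\hat S})$. Given the claim, the output rule has error probability at most $\Er(\hat S)+o(1)$. Hoeffding's inequality, with a union bound over $\Theta_0$ and over relabelings, transfers this bound to the empirical error. It remains to prove the claim.

\emph{Case (A$'$).} The set $\hat S$ is $\xi_n$-optimal and $\lambda'$ is bounded away from zero. So $\hat S$ contains only core columns, and it takes finitely many values. The restriction of the core to $\hat S\supseteq S_+$ is identifiable, for the following reason. The laws $P_{k,S_+}$ are linearly independent, since otherwise the weights could be perturbed without changing $P_{S_+}$. Any representation of $P_{\hat S}$ with at most $K$ components agrees with the true one on $S_+$. For each further column $\ell$, the identity
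\begin{equation*}
\PP\{X_\ell=1,\ X_{S_+}=x\}=\sum_kw_kp_{k\ell}P_{k,S_+}(x)
\end{equation*}
then determines the $p_{k\ell}$. By compactness, the parameters of $\theta'$ converge to the true ones up to relabeling.

\emph{Case (B$'$).} Put $\sigma:=(3\xi_n+\max_\ell\delta_\ell)^{1/2}\to0$. Let $E$ consist of the columns whose spread under $\theta'$ exceeds $\sigma$, and let $A:=\hat S\setminus E$. Then $\sum_E\delta_\ell^2\le2B\sigma^{-2}\max_\ell\delta_\ell^2\to0$. So the vectors $p_{k,A}$ remain at pairwise distances bounded away from zero. By Lemma \ref{lem:test}, each is within $o(1)$ of a frequency vector of $\theta'$ restricted to $A$. Hence $\theta'$ has exactly $K$ components, and we label them accordingly.

Write $w'_k$ and $P'_{k,E}$ for their weights and their $E$-marginals, and put $\nu_k:=w_kP_{k,E}-w'_kP'_{k,E}$. The $A$-marginals of matching components are within total variation $o(1)$, and so are the two mixtures. Thus
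\begin{equation*}
\Big\|\sum_k\nu_k\otimes P_{k,A}\Big\|_1\to0 .
\end{equation*}
For each $k$, Lemma \ref{lem:test} gives a bounded function of $x_A$ whose mean is $1+o(1)$ under $P_{k,A}$ and $o(1)$ under every other $P_{k',A}$. Integrating against it shows that $\|\nu_k\|_1\to0$. Together with the closeness of the $A$-marginals, this proves the claim.
\end{proof}

\end{document}
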